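\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[headings]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Memory in sparse bandits]{Sparse Gains Need Memory and Sparse Losses Do Not: The Bandit Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; adversarial; sparse; bandit; bounded memory}

\begin{document}

\begin{abstract}
In the adversarial bandit problem with $d$ decisions, $T$ stages and at most $s$ nonzero outcomes per stage, Kwon and Perchet placed the optimal regret for gains between $\sqrt{Ts}$ and $\sqrt{Td}$. Bubeck, Cohen and Li essentially reached $\sqrt{Ts}$, with a strategy that stores a weight for every decision. We prove that storage of this order is unavoidable. With $m$ bits of memory, $s\leq m\leq d\leq T$, an oblivious adversary forces a regret of order $d+\sqrt{Tds/m}$, and with fewer than $s$ bits it forces $\sqrt{Td}$. We match these lower bounds up to logarithmic factors as soon as $m$ is polylogarithmic in $T$. For sparse losses, in contrast, polylogarithmic memory suffices for a regret of order $\sqrt{Ts}$, up to logarithmic factors. Thus the same regret can require exponentially more memory with gains than with losses.
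\end{abstract}

\maketitle

\section{Introduction}

In the adversarial bandit problem \cite{ACFS}, a decision maker picks one of $d$ decisions at each of $T$ stages, and sees the outcome of that decision only. The regret compares the total outcome with that of the best fixed decision. Its optimal order is $\sqrt{Td}$ \cite{AB}, for gains and for losses alike.

Kwon and Perchet \cite{KP} asked what happens when at most $s$ outcomes are nonzero at each stage. Sparse gains and sparse losses are then two separate problems, and they showed that the optimal rates differ under full information. Under bandit feedback, they proved that the rate for losses is $\sqrt{Ts}$, up to a factor $\sqrt{\log(d/s)}$. For gains they left open whether $\sqrt{Td}$ could be improved at all. Bubeck, Cohen and Li \cite{BCL} then obtained the bound $10\sqrt{Ts\log d}+20d\log T$ for both kinds of outcomes. Later work has dealt with unknown $s$ \cite{TIH} and, through small-loss bounds, with the logarithmic factor for losses \cite{BS,Zhang}. Over long horizons, the two bandit problems therefore appear to be equally hard.

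We show that they are far apart once memory is counted. The strategy of \cite{BCL} maintains $d$ weights, whereas sparsity is of most interest when $d$ is huge, as with a large catalogue of advertisements of which each user would click on only a few. One may hope that the memory, like the regret, can be made to scale with $s$. This turns out to be impossible for gains, even when $s=1$. For losses, much less memory than $s$ is enough.

Memory is well understood under full information. Against an oblivious adversary and without sparsity, the optimal regret with $m\leq d$ bits is $\sqrt{Td/m}$ up to logarithmic factors \cite{SWXZ,PZ,PR}. Restricted to $s$ decisions, this lower bound never exceeds $\sqrt{Ts}$, so it does not bear on our question. Stochastic bandits can be learned with a constant number of memory words \cite{LSPY}, and the lower bounds for streaming bandits \cite{AKP} rely on restricted access to the decisions. For adversarial bandits, strategies with sublinear memory appear in \cite{XZ}, and a regret growing as $T^{2/3}$ is obtained with polylogarithmic memory in \cite{BGWWZ}. The closest lower bound under sparsity is that of \cite{ZLDW}, where sparsity is shown not to help against a \emph{switching} comparator. Our comparator is a fixed decision. To our knowledge, no trade-off between memory and regret was known for sparse bandits.

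\subsection{Summary of Results}

Our main result is the lower bound of Theorem~\ref{thm:lower}. With $s$-sparse gains and $m$ bits of memory, the regret is at least of order
\begin{equation}\label{eq:rate}
d+\sqrt{\frac{Tds}{\bar m}},\qquad\text{where }\ \bar m=\min\{d,\max\{m,s\}\}.
\end{equation}
As the memory grows from $s$ to $d$, the second term runs through the whole gap left in \cite{KP}. Theorem~\ref{thm:upper} shows that \eqref{eq:rate} is the minimax regret up to logarithmic factors.

For losses, Theorem~\ref{thm:losses} attains the lower bound $\sqrt{Ts}$ of \cite{KP}, up to logarithmic factors, with $O(\log^4T)$ bits. Both upper bounds rest on Theorem~\ref{thm:small}, which provides a small-memory strategy whose regret scales with the total outcomes instead of the horizon. Figure~\ref{fig:table} collects the rates.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
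\begin{tabular}{|r|c|c|c|}
\hline
Memory in bits & $m\leq s$ & $s\leq m\leq d$ & $m\geq d$\\
\hline
Gains & $\sqrt{Td}$ & $\sqrt{Tds/m}$ & $\sqrt{Ts}$\\
\hline
Losses & $\sqrt{Ts}$ & $\sqrt{Ts}$ & $\sqrt{Ts}$\\
\hline
\end{tabular}
\caption{Minimax bandit regret up to powers of $\log T$, for $T\geq d^2/s$ and $m\geq C\log^4T$.}
\label{fig:table}
\end{figure}

\subsection{General Model and Notation}

Throughout, $T\geq d\geq2$ and $s\in[d]=\{1,\dots,d\}$ are known integers, and $L=\lceil\log_2T\rceil$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive universal constants. For a real sequence $x$ and an interval of stages $I=[a,t]$, we write $x(I)=x[a,t]=\sum_{v=a}^tx_v$. Empty sums are zero.

As in \cite{KP}, the adversary is oblivious: the outcome vectors $\omega_1,\dots,\omega_T\in[0,1]^d$ are fixed in advance. They are \emph{$s$-sparse} if each has at most $s$ nonzero coordinates. We write $g_t$ for gains and $\ell_t$ for losses.

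A strategy \emph{with $m$ bits of memory} has a state $z_t\in\{0,1\}^m$, with $z_1$ fixed. At stage $t$ it draws a fresh random variable $\zeta_t$, plays $i_t=f_t(z_t,\zeta_t)$, and moves to the state
\[
z_{t+1}=F_t\big(z_t,\zeta_t,\omega_t^{(i_t)}\big).
\]
The maps $f_t,F_t$ are arbitrary. In particular, the clock and all computations are free, and any decision can be played at any stage. The regret is
\[
R_T=\max_{i}g^{(i)}[1,T]-\E\sum_{t=1}^Tg_t^{(i_t)}
\qquad\text{or}\qquad
R_T=\E\sum_{t=1}^T\ell_t^{(i_t)}-\min_i\ell^{(i)}[1,T].
\]
We denote by $v^g_T(s,d,m)$ and $v_T^\ell(s,d,m)$ its minimax values, over strategies with $m$ bits and $s$-sparse sequences.

For upper bounds we may assume that outcomes belong to $\{0,1\}$. Indeed, the strategy can replace each observation by a Bernoulli variable with the same mean. This amounts to rounding the whole sequence independently in advance. Sparsity and the expected outcome of the strategy are preserved, and by Jensen's inequality the best total can only improve in expectation.

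\section{When Outcomes are Gains}

\subsection{A Strategy with Polylogarithmic Memory}

We first state the tool behind our upper bounds. It makes no sparsity assumption, and it is proved in Section~\ref{sec:small}.

\begin{theorem}\label{thm:small}
Let $1\leq V\leq T$. For gains, and likewise for losses, there is a strategy with $O(L^4)$ bits of memory, which does not use the clock, such that
\[
R_T=O\big(L^{5/2}\sqrt{dV}+L^5d\big)
\]
against every binary sequence satisfying $\frac1d\sum_i\omega^{(i)}[1,T]\leq V$ and $\omega^{(i^*)}[1,T]\leq V$, where $i^*$ is a best decision.
\end{theorem}

The bound also holds for sequences shorter than $T$, by padding them with zero vectors.

\subsection{Upper Bound on the Regret}

At most $Ts/G$ decisions can have a total gain above $G$. Once the leading decision has gained about $Ts/m$, all its serious rivals therefore fit in memory, and we find them by sampling at a decreasing rate, as is done for frequent items in data streams \cite{MM}. Before that moment, Theorem~\ref{thm:small} applies with $V$ of order $Ts/m$.

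\begin{theorem}\label{thm:upper}
If $m\geq CL^4$, then
\[
v_T^g(s,d,m)\leq CL^6\left(d+\sqrt{\frac{Tds}{\bar m}}\right).
\]
\end{theorem}

\begin{proof}
If $m\leq s$, use Theorem~\ref{thm:small} with $V=T$. Otherwise, let $G\geq10Ld$ be a parameter, and for $0\leq r\leq L$ set
\[
G_r=2^rG,\qquad p_r=\frac{10L}{G_r},\qquad K_r=2p_rTs+10L.
\]

\emph{The strategy.} At each stage, draw independently a uniform decision $\iota_t$ and a mark $\mu_t\in\{-1,\dots,L\}$ with $\PP[\mu_t\geq r]=dp_r$ for $0\leq r\leq L$. Play proceeds in phases $r=0,1,\dots$ A stage of phase $r$ is an \emph{exploration stage} if $\mu_t\geq r$. At such a stage we play $\iota_t$, and store the record $(\iota_t,\mu_t)$ if the gain is $1$. When phase $r$ ends, the records with mark $r$ are erased. After stage $t$ of phase $r$, decision $i$ thus has
\[
N_t^r(i)=\sum_{v\leq t}g_v^{(i)}\one\{\iota_v=i,\ \mu_v\geq r\}
\]
records. The phase ends after the first of its stages at which $\max_iN_t^r(i)\geq110L$.

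The other stages of phase $r$ are given to a new copy of the strategy of Theorem~\ref{thm:small}, with $V=\min\{T,25G_r\}$. In phase $0$, this copy chooses among all $d$ decisions. In phase $r\geq1$, it chooses among the $k_r=\min\{d,\lceil K_r\rceil\}$ positions of a list. The list starts with the decisions that have a record, and any other decision is appended when it gets one. If the copy chooses an empty position, we play arbitrarily and report the gain $0$. If there are ever more than $K_r$ records, or if phase $L$ ends, we play arbitrarily until stage $T$. The memory used is $O(LK_0+L^4)=O(L^2Ts/G+L^4)$.

\emph{A good event.} A sum $N$ of independent Bernoulli variables, with $\E N=\nu$, satisfies $\PP[N>2\nu+x]\leq e^{-x}$ and $\PP[N<\nu/2-x]\leq e^{-x}$. By a union bound, with probability at least $1-1/T$, we have for all $r,i,t$ and all intervals $I$,
\begin{gather}
\tfrac12p_rg^{(i)}[1,t]-10L\leq N_t^r(i)\leq2p_rg^{(i)}[1,t]+10L,\qquad \sum_{i}N_T^r(i)\leq K_r,\label{eq:counts}\\
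\sum_{v\in I}g_v^{(i)}\one\{\mu_v\geq r\}\leq2dp_r\,g^{(i)}(I)+10L.\label{eq:explore}
\end{gather}
The complementary event contributes at most $1$ to the regret. Condition on values of $(\iota_t,\mu_t)_{t\leq T}$ satisfying these inequalities. The phases, the lists and the exploration stages are then fixed, so each copy faces an oblivious sequence.

Let $M_r$ be the largest cumulative gain of a decision, counted from stage $1$ to the last stage of phase $r$, and let $M_{-1}=0$. Three facts follow from \eqref{eq:counts}.
\begin{enumerate}[(i)]
\item If phase $r\geq1$ is reached, then $M_{r-1}\geq5G_{r-1}\geq2G_r+1$. In particular $G_r\leq T$ and $r<L$.
\item If $N^r_t(i)<110L$, then $g^{(i)}[1,t]\leq24G_r$. Hence no decision gains more than $25G_r$ during phase $r$.
\item If $N_t^r(i)=0$, then $g^{(i)}[1,t]\leq2G_r$.
\end{enumerate}

\emph{The regret.} Consider a decision attaining $M_r$. By (i) and (iii), its cumulative gain before it becomes available to the copy of phase $r$ is at most $M_{r-1}$. It therefore gains at least $M_r-M_{r-1}$ while it is available. By (ii) and \eqref{eq:explore}, at most $510Ld$ of this amount falls on exploration stages. Moreover $k_rG_r=O(LTs)$ for $r\geq1$, by (i). By (ii) and Theorem~\ref{thm:small}, our expected gain in phase $r$ is at least $M_r-M_{r-1}$ minus
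\[
O\big(L^{5/2}\sqrt{dG}+L^5d\big)\ \text{ if }r=0,\qquad
O\big(L^3\sqrt{Ts}+L^5d\big)\ \text{ if }r\geq1.
\]
Summing over the phases gives
\[
R_T=O\big(L^{5/2}\sqrt{dG}+L^4\sqrt{Ts}+L^6d\big).
\]
It remains to take $G=10Ld+C'L^2Ts/m$, with the constant $C'$ large enough for the memory to be at most $m$.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For all $m\geq1$,
\[
v_T^g(s,d,m)\geq c\left(d+\sqrt{\frac{Tds}{\bar m}}\right).
\]
More precisely, let $M=\max\{m,s\}$. If $d\geq512M$ and $T\geq256\,dM/s$, then
\begin{equation}\label{eq:explicit}
v_T^g(s,d,m)\geq\frac1{512}\sqrt{\frac{Tds}{M}}.
\end{equation}
\end{theorem}

In particular, a regret of $A\sqrt T$ against $1$-sparse gains requires at least $c^2d/A^2$ bits. For long horizons, every strategy with the guarantee of \cite{BCL} therefore needs at least of order $d/\log d$ bits.

Here is the idea. A hidden set $S$ of $k$ decisions has mean gain $\rho\simeq s/k$, and the other decisions gain nothing. Time is cut into $W$ windows. In one of them, one element of $S$ may have its mean doubled, and missing this costs $\rho T/W$. With unlimited memory, one learns $S$ once and then watches its elements at no cost. With much fewer than $k$ bits, most of $S$ has to be found again in every window, at a cost of order $d$ each time. Balancing $dW$ with $\rho T/W$ gives $\sqrt{d\rho T}$.

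Hiding a change in a window is a standard device in lower bounds for switching regret \cite{GM,ZLDW}. The union bound over the memory states at the start of a window goes back to the time--space trade-offs of \cite{BC}.

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with \eqref{eq:explicit}. Set
\[
k=128M,\qquad \pi=\frac kd\leq\frac14,\qquad \rho=\frac{s}{2k},\qquad
W=\left\lceil\sqrt{\rho T/d}\right\rceil,\qquad n=\lfloor T/W\rfloor.
\]
The assumptions give $\rho T\geq d$. Hence $W\leq2\sqrt{\rho T/d}\leq T$, and
\begin{equation}\label{eq:rhon}
\rho n\geq\frac{\rho T}{2W}\geq\frac14\sqrt{d\rho T}\geq2.
\end{equation}
Cut the first $Wn$ stages into $W$ windows of length $n$. Fix a strategy with $m$ bits, and let $R$ be its worst-case regret.

\subsubsection{Random sparse gain vectors}

The vertices of the polytope $\{x\in[0,1]^d:\sum_ix^{(i)}\leq s\}$ are the binary $s$-sparse vectors. Every point of the polytope is thus the mean of a random binary $s$-sparse vector. We draw such vectors independently across stages. Since one coordinate is observed per stage, the law of the play depends on their means only. For any given sequence of means, the expected gain of each fixed decision exceeds that of the strategy by at most $R$.

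Let $S$ be a uniform subset of $[d]$ of size $k$. Under $\PP_S$, the mean gain is $\rho$ on $S$ and $0$ elsewhere, at all stages. Until further notice, $\E$ averages over $S$ and over the play under $\PP_S$.

\subsubsection{The cost of finding $S$ again}

Fix a window. Let $H$ be the number of distinct decisions on which the strategy observes the gain $1$ during the window. Let $Z$ be the number of stages of the window at which it plays outside $S$.

\begin{lemma}\label{lem:search}
We have $\E H\leq k/8+4\pi\rho\,\E Z$.
\end{lemma}

\begin{proof}
Call a stage of the window a \emph{search} if the decision played has not produced an observed gain earlier in the window. Let $Y$ be the number of searches. For a state $z$ and any set $A\subset[d]$, let $\varphi(z,A)$ be the expectation of $e^{H-2\pi\rho Y}$ when the strategy starts the window in state $z$, and decision $i$ returns independent Bernoulli observations of mean $\rho\one\{i\in A\}$.

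Fix $z$, and let $A$ contain each decision independently with probability $\pi$. Given the play so far in the window, a decision that was tried $a$ times without success belongs to $A$ with probability
\[
\frac{\pi(1-\rho)^a}{\pi(1-\rho)^a+1-\pi}\leq\pi.
\]
Each search therefore increases $H$ with conditional probability at most $\pi\rho$. Since $(1+(e-1)\pi\rho)e^{-2\pi\rho}\leq1$, the running value of $e^{H-2\pi\rho Y}$ is a supermartingale. Hence the mean of $\varphi(z,A)$ is at most $1$.

The most likely value of $|A|$ is $k$, and $\PP[|A|<2k]\geq1/2$ by Markov's inequality. Thus $\PP[|A|=k]\geq1/(4k)$. Conditioning on this event gives $\E\varphi(z,S)\leq4k$ for every fixed $z$.

The actual state $z^*$ at the start of the window depends on $S$. However, given $S$ and $z^*$, the play in the window is independent of the past. Therefore
\[
\E\,e^{H-2\pi\rho Y}=\E\varphi(z^*,S)\leq\sum_{z\in\{0,1\}^m}\E\varphi(z,S)\leq2^m\cdot4k\leq e^{k/16},
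\]
where the last inequality uses $k\geq128m\geq128$. By Jensen's inequality, $\E H\leq k/16+2\pi\rho\,\E Y$.

Every play outside $S$ is a search, and every search inside $S$ succeeds with probability $\rho$. Hence $\rho\,\E Y=\E H+\rho\,\E Z$. Substituting this and using $2\pi\leq1/2$ proves the lemma.
\end{proof}

\subsubsection{A window in which most of $S$ goes unnoticed}

If $R\geq dW/32$, then $R\geq\sqrt{d\rho T}/32$, which is \eqref{eq:explicit}. Assume the contrary. Each play outside $S$ costs $\rho$ in expectation, so the quantities $\rho\,\E Z$ of the $W$ windows sum to at most $R$. Choose a window with $\rho\,\E Z\leq d/32$. In this window, Lemma~\ref{lem:search} gives $\E H\leq k/4$.

Let $\mathcal E_i$ be the event that the gain $1$ is observed on decision $i$ during this window. We have shown that
\begin{equation}\label{eq:unnoticed}
\E\left[\frac1k\sum_{i\in S}\PP_S[\mathcal E_i]\right]\leq\frac14.
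\end{equation}

\subsubsection{Doubling one mean}

For $i\in S$, define $\PP_{S,i}$ like $\PP_S$, except that decision $i$ has mean $2\rho$ during the chosen window. This is allowed because $2\rho\leq1$ and $(k+1)\rho\leq s$.

Consider a history that ends with the first gain observed on $i$ in the window, after $a$ failures on $i$ in the window. Its likelihood ratio between $\PP_{S,i}$ and $\PP_S$ is $2\big(\frac{1-2\rho}{1-\rho}\big)^a\leq2$. Hence $\PP_{S,i}[\mathcal E_i]\leq2\PP_S[\mathcal E_i]$.

Under $\PP_{S,i}$, the expected number of plays of $i$ in the window, up to and including the first success, is at most $1/(2\rho)$. The expected number of later plays of $i$ in the window is at most $n\PP_{S,i}[\mathcal E_i]$. Decision $i$ has a maximal mean at every stage, and it leads all others by at least $\rho$ in the window. Consequently,
\[
R\geq\rho n\big(1-2\PP_S[\mathcal E_i]\big)-\frac12.
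\]
Averaging over $S$ and $i$, and using \eqref{eq:unnoticed} and \eqref{eq:rhon}, we obtain
\[
R\geq\frac{\rho n-1}{2}\geq\frac{\rho n}4\geq\frac{\sqrt{d\rho T}}{16}.
\]
This proves \eqref{eq:explicit}.

\subsubsection{The remaining ranges of parameters}

Two bounds hold whatever the memory. First, give the gain $1$ at all stages to a single uniformly chosen decision, and $0$ to the others. It has been played by stage $t$ with probability at most $t/d$. The regret is therefore at least $\sum_{t\leq d}(1-t/d)\geq d/4$.

Second, by \cite[Theorem 5.1]{ACFS}, the minimax regret with $K\geq2$ decisions and unrestricted gains is at least $\frac1{20}\min\{\sqrt{KT},T\}$. Taking $K=s$ gives $\sqrt{Ts}/20$ when $s\geq2$. When $s=1$, take $K=2$ and erase one of the two gains at each stage, according to a fair coin. The decision maker can simulate these erasures, which halve all expected gains. So the regret is at least $\sqrt{Ts}/40$ in all cases.

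If $d<512M$, then $\bar m\geq d/512$, and these two bounds prove the theorem. If $d\geq512M$ and $T<256\,dM/s$, then $\sqrt{Tds/\bar m}\leq16d$, and the first bound is enough. In the remaining case, combine the first bound with \eqref{eq:explicit}. \qed

\begin{remark}
The theorem still holds if the strategy can consult for free an unlimited read-only random string, such as a random hash function. Indeed, Lemma~\ref{lem:search} holds conditionally on the string, and the memory plays no role elsewhere.
\end{remark}

\section{When Outcomes are Losses}

In the construction above, the sparsity budget is spent on the $k$ good decisions, so that a wrong decision costs about $s/k$. With losses, the budget has to be spent on the $d-k$ bad decisions, and a wrong decision costs only about $s/d$. The argument then gives nothing beyond $\sqrt{Ts}$. The next result shows that no other argument can do much better.

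\begin{theorem}\label{thm:losses}
If $m\geq CL^4$, then
\[
v_T^\ell(s,d,m)\leq\min\left\{\frac{Ts}{d},\ CL^{5/2}\sqrt{Ts}\right\}.
\]
\end{theorem}

\begin{proof}
As observed in \cite{KP}, the total loss averaged over the decisions is at most $Ts/d$. Uniform play therefore has regret at most $Ts/d$, which proves the claim when $\sqrt{Ts}\leq L^{5/2}d$. Otherwise, apply Theorem~\ref{thm:small} with $V=Ts/d$, and note that $L^5d\leq L^{5/2}\sqrt{Ts}$.
\end{proof}

For $T\geq d^2/(4s)$, every strategy has worst-case regret at least $\sqrt{Ts}/32$ against $s$-sparse losses \cite{KP}. Theorem~\ref{thm:losses} is thus optimal in this range up to logarithmic factors. For example, let $s=1$ and $T=d^2$. A regret of $\sqrt T\operatorname{polylog}(d)$ is achievable for both kinds of outcomes. It takes $O(\log^4d)$ bits with losses, and at least $d/\operatorname{polylog}(d)$ bits with gains.

\section{The Strategy with Polylogarithmic Memory}\label{sec:small}

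\subsection{Description}

The strategy is a stack of $L$ levels. Each level receives a recommended decision from the level below, and tests a few random challengers against it. A challenger is kept as long as it stays ahead. The level combines its input and its challengers by exponential weights, with a floor on the weights as in \cite{LW}, and passes the result upwards. Each level halves the additive error of the previous one. Lower levels are played geometrically less often, so their errors are affordable.

Keeping a small pool of sampled decisions, and improving it level by level, comes from the full-information algorithms of \cite{PZ,PR}. Lemma~\ref{lem:escape} is in the spirit of the covering argument of \cite{PR}. We use it through a leave-one-out count, as in the sampling lemma of \cite{GW}.

Let $\sigma=1$ for gains and $\sigma=-1$ for losses. In both cases we maximize the \emph{payoff} $u_t^{(i)}=\sigma\omega_t^{(i)}\in\{0,\sigma\}$. With $C_1$ a large enough universal constant, set
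\begin{gather*}
\eta=\min\left\{\frac1{10L},\sqrt{\frac{dL^3}V}\right\},\qquad \kappa=e^{\sigma\eta},\qquad P=4L\cdot8400L,\\
h=2\left\lceil\frac{C_1L}{\eta}\right\rceil,\qquad q=\frac1{300dh},\qquad
\gamma_j=\frac{2^{j-L}}{4(P+1)},\qquad \lambda_j=\kappa^{3-5j}.
\end{gather*}
We will often use that $1/2\leq\kappa^n\leq2$ for $|n|\leq5L$, and that $\lambda_ju\leq u$ for every payoff $u$ and every $j\geq1$.

Each level $j\in[L]$ has slots $p=0,\dots,P$, each with an integer \emph{score} $y(p)$, initially $0$. A slot $p\geq1$ is either \emph{free}, as it is initially, or \emph{busy}. A busy slot holds a decision and an integer \emph{counter}. Level $0$ always recommends $b_t^0=1$. Stage $t$ goes as follows.

\begin{enumerate}[1.]
\item For $j=1,\dots,L$ in turn, do the following at level $j$. Each free slot $p\geq1$, independently with probability $dq$, \emph{picks} a uniform decision and becomes busy, with counter $0$. Slot $0$ and the slots that remain free hold $b_t^{j-1}$. Draw a slot with probability $x_t(p)$ proportional to $e^{\eta y(p)}$, and let $b_t^j$ be the decision it holds.
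\item Independently, draw a \emph{selector} $\xi_t$. It equals $(j,0)$ with probability $\gamma_j$, and $(j,p)$ with probability $\lambda_j\gamma_j$ for each $p\geq1$. These probabilities sum to at most $1$. Play the decision held by slot $\xi_t$, or $b_t^L$ if no slot is selected.
\item At each level $j$, let $X_t^p$ be the observed payoff if $\xi_t=(j,p)$, and $0$ otherwise. Add $X_t^p-X_t^0$ to the counter of each busy slot $p$, and free the slot if the result is at most $0$. Add $X_t^p$ to the score of each slot $p$. Then raise every score below $\max_py(p)-h/2$ to that value.
\end{enumerate}

Only the differences between the scores of a level have to be stored. Each slot therefore takes $O(L)$ bits, and the strategy takes $O(L^2P)=O(L^4)$ bits.

\subsection{Proof of Theorem~\ref{thm:small}}

For a real sequence $w$, let
\[
Q_t(w)=\max_{1\leq a\leq t+1}w[a,t]\geq0.
\]
Let $U_t^j=u_t^{(b_t^j)}$ be the payoff of the recommendation of level $j$. The main part of the proof shows that, with probability at least $1-1/T$, for all $0\leq j\leq L$,
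\begin{equation}\label{eq:invariant}
\sum_{i=1}^dQ_t\big(\kappa^{-5j}u^{(i)}-U^j\big)\leq\frac{36dh}{\gamma_j}\qquad\text{for all }t\leq T.
\end{equation}
For $j=0$, the left-hand side is at most $dT\leq d/\gamma_0$. We proceed by induction on $j$. When working at level $j$, we write $\gamma=\gamma_j$, $\lambda=\lambda_j$, and
\[
X_t^{p,i}=u_t^{(i)}\one\{\xi_t=(j,p)\},\qquad
\bar X_t=\sum_{p=0}^Px_t(p)X_t^p,\qquad
B_t=\kappa^2\gamma U_t^j.
\]
Thus $X^p_t=X_t^{p,i}$ whenever slot $p$ holds decision $i$.

\subsubsection{Estimates on all intervals}

\begin{lemma}\label{lem:conc}
Let $Y,Y'$ be adapted sequences such that $\sigma Y_t,\sigma Y'_t\in[0,1]$. Assume that their conditional means given the past satisfy $y_t\leq y_t'$. With probability at least $1-T^2e^{-\eta h/6}$, we have $Y(I)\leq\kappa Y'(I)+h$ for all intervals $I$.
\end{lemma}

\begin{proof}
Let $\theta=\eta/6$. Since $Y_t$ and $Y_t'$ have the same sign, $(Y_t-\kappa Y_t')^2\leq|Y_t|+2|Y_t'|$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$, the conditional mean of $e^{\theta(Y_t-\kappa Y_t')}$ is at most
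\[
1+\theta\big(y_t+\theta|y_t|-\kappa y_t'+2\theta|y_t'|\big)
\leq1+\theta\big((1-\kappa)y_t'+3\theta|y_t'|\big)\leq1.
\]
Here we used that $y\mapsto y+\theta|y|$ is increasing, and that $(1-\kappa)y_t'\leq-\eta|y_t'|/2$. Markov's inequality and a union bound over intervals conclude the proof.
\end{proof}

The selector is independent of the decisions held by the slots. The lemma therefore applies to each of the following comparisons, where we use $\lambda u\leq u$ for the last one:
\begin{align}
X^{p,i}(I)&\leq\kappa\lambda\gamma\,u^{(i)}(I)+h,
&\gamma U^{j-1}(I)&\leq\kappa X^0(I)+h,\label{eq:concA}\\
\lambda\gamma\,u^{(i)}(I)&\leq\kappa X^{p,i}(I)+h,
&\bar X(I)&\leq\kappa\gamma U^j(I)+h.\label{eq:concB}
\end{align}
For $C_1$ large enough, with probability at least $1-1/(2T)$ they hold for all $j$, $p\geq1$, $i$ and $I$. Call this event $\mathcal C$.

We next examine the exponential weights. Let $y_t(p)$ be the scores at the start of stage $t$, and let $\Phi_t=\sum_pe^{\eta y_t(p)}$. We may assume that $\eta h/2\geq\log(eT(P+1))$. Since $e^{\eta X}-1\leq\eta\kappa X$ for $X\in\{0,\sigma\}$, adding the payoffs multiplies $\Phi_t$ by at most $e^{\eta\kappa\bar X_t}$. Raising the low scores multiplies it by at most $1+(P+1)e^{-\eta h/2}\leq e^{1/T}$. On the other hand, for $I=[a,t]$ and any slot $p$,
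\[
\Phi_a\leq(P+1)e^{\eta(y_a(p)+h/2)},\qquad \Phi_{t+1}\geq e^{\eta(y_a(p)+X^p(I))}.
\]
It follows that $X^p(I)\leq\kappa\bar X(I)+h$. By \eqref{eq:concB}, on $\mathcal C$,
\begin{equation}\label{eq:slots}
X^p(I)\leq B(I)+3h\qquad\text{for all }0\leq p\leq P\text{ and all intervals }I.
\end{equation}

\subsubsection{Live challengers}

For $p\geq1$, let $Z^{p,i}=X^{p,i}-X^0$, a sequence with values in $\{-1,0,1\}$. A \emph{challenger} is a triple $\tau=(p,i,a)$, which stands for slot $p$ picking decision $i$ at stage $a$, whether or not this happens. It is \emph{live at $t$} if $a\leq t$ and $Z^{p,i}[a,v]\geq1$ for all $v\in[a,t]$. A challenger that is picked is still held after stage $t$ exactly when it is live at $t$.

The challenger $(p,i,a)$ is live at $t$ if and only if $a-1$ is the time of the last visit of the walk $(Z^{p,i}[1,v])_{0\leq v\leq t}$ to some value below its final value. For given $p$ and $i$, there are thus exactly $Q_t(Z^{p,i})$ live challengers.

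Let $\mathcal A_j$ be the event that every slot of level $j$ has at most $150dh$ live challengers at every time. On $\mathcal C$, the inequalities \eqref{eq:concA} give
\[
Z^{p,i}(I)\leq\kappa^{-1}\gamma\,\big(\kappa^{-5(j-1)}u^{(i)}-U^{j-1}\big)(I)+3h.
\]
If moreover \eqref{eq:invariant} holds for $j-1$, then $\sum_iQ_t(Z^{p,i})\leq(4\cdot36+3)dh$, so that $\mathcal A_j$ holds.

Let $\mathcal G_j$ be generated by all the selectors and by all the random draws of the levels below $j$, over the whole horizon. The outcomes are fixed, and a level is not affected by the draws of the levels above it. Hence $\mathcal G_j$ determines the sequences $X^{p,i}$ and $X^0$, the live challengers, and the event $\mathcal A_j$. Given $\mathcal G_j$, the challengers held by the slots $p=1,\dots,P$ are independent.

Condition on $\mathcal G_j$ and assume $\mathcal A_j$. Each challenger is picked with probability at most $q$. A slot is therefore busy at the start of any given stage with probability at most $150dhq=1/2$. Consequently,
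\begin{equation}\label{eq:held}
\text{each challenger live at $t$ is held after stage $t$ with probability at least }q/2.
\end{equation}

\subsubsection{Few challengers escape the others}

Fix $t$. For $\tau=(p,i,a)$, write $X^\tau=X^{p,i}$ and $a(\tau)=a$. Let $\mathcal S$ be a set of challengers live at $t$. We say that a live challenger $\tau$ \emph{escapes} $\mathcal S$ if
\[
X^\tau[a(\tau),t]>\sum_lX^{\tau_l}(I_l)
\]
for every partition of $[a(\tau),t]$ into at most four intervals $I_l$, and every choice of $\tau_l\in\mathcal S$ such that $I_l\subset[a(\tau_l),t]$.

\begin{lemma}\label{lem:escape}
At most $7L$ elements $\tau$ of $\mathcal S$ escape $\mathcal S\setminus\{\tau\}$.
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_n$ be these elements, ordered so that $a_k=a(\tau_k)$ is nondecreasing. For $k<l$, let
\[
f(k,l)=X^{\tau_l}[a_l,t]-X^{\tau_k}[a_l,t],\qquad f_k=f(k,k+1).
\]
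These are integers, at most $T$, and they are positive because $\tau_l$ escapes.

Let $k\leq n-4$. Starting from $a_{k+1}$, follow $\tau_k$, and switch successively to $\tau_{k+2}$, $\tau_{k+3}$ and $\tau_{k+4}$ at the stages $a_{k+2}$, $a_{k+3}$ and $a_{k+4}$. The total collected up to $t$ is
\[
X^{\tau_k}[a_{k+1},t]+f(k,k+2)+f_{k+2}+f_{k+3}.
\]
Since $\tau_{k+1}$ escapes, we get $f_k>f_{k+2}+f_{k+3}$. One of $f_{k+2}$ and $f_{k+3}$ is thus less than $f_k/2$. Starting from $k=1$, this halving can be repeated until the index exceeds $n-4$, and it can happen at most $L$ times. Hence $n\leq3L+4\leq7L$.
\end{proof}

We keep conditioning on $\mathcal G_j$ and assuming $\mathcal A_j$. Split the slots $1,\dots,P$ into $4L$ groups of size $8400L$. For a slot $p$, let $\mathcal S_p$ be the set of challengers held after stage $t$ by the other slots of its group. Let $E_p$ be the number of challengers of slot $p$ that are live at $t$ and escape $\mathcal S_p$.

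By independence and \eqref{eq:held}, slot $p$ holds such a challenger with probability at least $\frac q2\E[E_p\mid\mathcal G_j]$. By Lemma~\ref{lem:escape}, at most $7L$ slots of a group do so. Taking the minimum over the slots of a group, we find
\[
\E\Big[\min_pE_p\,\Big|\,\mathcal G_j\Big]\leq\frac{2}{q}\cdot\frac{7L}{8400L}=\frac{dh}2.
\]
Each group thus contains a slot with $E_p\leq dh$ with probability at least $1/2$, and the groups are conditionally independent. They all fail with probability at most $2^{-4L}\leq T^{-4}$.

We now remove the conditioning and take a union bound over $j$ and $t$. With probability at least $1-1/(2T)$, the following event $\mathcal D$ holds: for every $j$ such that $\mathcal A_j$ holds and every $t$, some slot $p$ of level $j$ has $E_p\leq dh$.

\subsubsection{The induction step}

Assume $\mathcal C$, $\mathcal D$, and \eqref{eq:invariant} for $j-1$. Then $\mathcal A_j$ holds. Fix $t$ and a slot $p$ with $E_p\leq dh$. Each challenger of $\mathcal S_p$ has been held by its slot from its start until $t$. By \eqref{eq:slots}, applied to at most four intervals, every live challenger $(p,i,a)$ such that
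\begin{equation}\label{eq:margin}
(X^{p,i}-B)[a,t]>12h
\end{equation}
escapes $\mathcal S_p$. There are therefore at most $dh$ of them.

Fix $i$. Let $D=X^{p,i}-B$, and write $Q=Q_t(D)=D[a^*,t]$. By \eqref{eq:slots} for slot $0$, we have $D(I)\leq Z^{p,i}(I)+3h$ on all intervals. Let $y$ be an integer with $0\leq y<Q-15h$. The walk $(Z^{p,i}[a^*,v])_{a^*-1\leq v\leq t}$ starts at $0$ and ends above $y$. Let $a-1$ be the time of its last visit to $y$. Then $(p,i,a)$ is live at $t$, and
\[
D[a,t]=Q-D[a^*,a-1]\geq Q-y-3h>12h.
\]
Distinct values of $y$ give distinct challengers satisfying \eqref{eq:margin}. Summing over $i$ yields
\[
\sum_{i=1}^dQ_t(X^{p,i}-B)\leq15dh+dh=16dh.
\]
Finally, the first inequality of \eqref{eq:concB} gives, on all intervals,
\[
\kappa^2\gamma\,\big(\kappa^{-5j}u^{(i)}-U^j\big)(I)\leq(X^{p,i}-B)(I)+2h.
\]
The left-hand side of \eqref{eq:invariant} is therefore at most $18dh/(\kappa^2\gamma)\leq36dh/\gamma$. This proves \eqref{eq:invariant} for all $j$ on $\mathcal C\cap\mathcal D$, an event of probability at least $1-1/T$.

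\subsubsection{The cost of playing the slots}

Let $A^*=u^{(i^*)}[1,T]$, so that $|A^*|\leq V$, and let $A_j=\E\,U^j[1,T]$. Keep only the term $i^*$ in \eqref{eq:invariant}. Since $|\kappa^{-5j}-1|\leq10L\eta$, and the exceptional event contributes at most $2$, we get
\begin{equation}\label{eq:rj}
A_j\geq A^*-r_j,\qquad\text{where }\ r_j=10L\eta V+\frac{37dh}{\gamma_j}.
\end{equation}

Consider a slot $p\geq1$ of level $j$. Let $w_t$ be the payoff of the decision it holds at stage $t$. Let $\chi_t$ indicate that it is busy after step 1, and let $\psi_t$ indicate that it picks a decision at that stage. A counter can become negative only at its first stage. Hence
\[
\sum_t\chi_t\big(X_t^p-X_t^0\big)\geq-\sum_t\psi_t\big(|X_t^p|+|X_t^0|\big).
\]
A pick has conditional probability at most $dq\leq\eta$, and the decision picked is uniform. Taking expectations, dividing by $\gamma$, and using the assumption on the average total outcome, we obtain
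\[
\E\sum_t\chi_t\big(\lambda w_t-U_t^{j-1}\big)\geq-\eta\big(2V+|A_{j-1}|\big).
\]
Now $\lambda w_t\leq w_t$, and $w_t=U_t^{j-1}$ when $\chi_t=0$. Since $A\mapsto A-\eta|A|$ is increasing, \eqref{eq:rj} gives
\[
\E\,w[1,T]\geq A_{j-1}-\eta|A_{j-1}|-2\eta V\geq A^*-(1+\eta)r_{j-1}-3\eta V\geq A^*-2r_{j-1}.
\]
The final bound also holds for slot $0$, by \eqref{eq:rj}.

Each slot of level $j$ is played with a fixed probability, at most $2\gamma_j$, independently of the decision it holds. Otherwise $b_t^L$ is played. Therefore
\[
R_T\leq r_L+\sum_{j=1}^L2(P+1)\gamma_j\cdot2r_{j-1}
=O\big(L\eta V+LPdh\big)=O\left(L\eta V+\frac{dL^4}{\eta}\right).
\]
Our choice of $\eta$ gives $R_T=O(L^{5/2}\sqrt{dV}+L^5d)$. \qed

\section{Discussion}

For sparse gains, the upper bound $\sqrt{Td}$ listed in \cite{KP} cannot be improved with $O(s)$ bits, and its improvement to $\sqrt{Ts}$ requires nearly linear memory when $s$ is much smaller than $d$. Our bounds leave a gap of a power of $\log T$, which we have not tried to optimize, and the upper bounds do not cover memories below $C\log^4T$. They also use the knowledge of $s$ and the obliviousness of the adversary. Theorem~\ref{thm:lower} applies a fortiori to adaptive adversaries, but we do not know whether it is tight against them.

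\end{document}
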